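# Identification Limits of Graph Neural Networks on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing Graph Neural Networks (GNNs) cannot distinguish all graphs, but they do distinguish almost every Erdős–Rényi graph from every other graph. Networks whose links come from physical proximity fall outside that guarantee. This work determines which GNNs identify a Random Geometric Graph (RGG) with $n$ nodes and degree of order $\lambda$ in dimension $d\ge2$, once $\lambda$ exceeds a constant multiple of $\log n$. Message passing succeeds if $\lambda\gg n^{1/(3d+7)}$ and fails if $\lambda\ll n^{1/(3d+7)}$. In the plane, second-order networks succeed throughout the range. For $d\ge3$ and $\lambda\ge\log^3n$, the necessary and sufficient order is $\Theta(\log n/\log\lambda)$. The proofs treat the RGG as a perturbed grid and transfer properties from a bounded window to the whole graph.

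## I. Introduction

On a graph without node features, message-passing GNNs have the separating power of color refinement [1], [2]. Higher-order networks match the higher-order Weisfeiler–Leman (WL) tests [3], and no fixed order separates all graphs [4]. The usual reassurance is the theorem of Babai, Erdős and Selkow [5] that color refinement identifies almost every graph. Later work extends it to sparse Erdős–Rényi graphs, including those of logarithmic degree [6], [7].

These results rest on independent edges. Wireless networks and radius graphs of point clouds are better described by RGGs [8], in which nearby nodes share most of their neighbors. Existing expressivity results for geometric data give the network coordinates or distances [9], [10], or study its continuum limit [11]. Positions can be estimated from an RGG [12], but the estimates do not determine the graph exactly and use operations unavailable to message passing. In dimension one, RGGs are interval graphs, which 2-WL identifies [13]. For $d\ge2$, we know of no earlier result deciding whether message passing, or any fixed order, identifies a connected RGG.

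We answer this question (Sections II and IV). The order required, with high probability, is as follows.

| Dimension | Degree | Order required |
|---|---|---|
| $d\ge2$ | $\lambda\gg n^{1/(3d+7)}$ | $1$, and this threshold is sharp |
| $d=2$ | $C_0\log n\le\lambda\ll n^{1/13}$ | $2$ |
| $d\ge3$ | $\lambda\ge\log^3n$ | $\Theta(\log n/\log\lambda)$ |

Our setting, GNNs on RGGs, follows the transferability analysis of Garcia Camargo, Wang and Ribeiro [14]. They regard an RGG as a perturbation of a deterministic grid and use spatial homogeneity to pass from a small window to a large graph. Our proofs similarly pass from a window to the whole graph, for color classes instead of filter outputs (Section III). The lower bound for $d\ge3$ also uses the parity construction of Cai, Fürer and Immerman [4], which we show occurs inside a typical RGG.

## II. Graph Identification by Neural Networks

### A. Weisfeiler–Leman Tests

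Color refinement, or 1-WL, starts with all nodes colored alike. It repeatedly appends to each color the multiset of neighboring colors. We call the final color sets *classes*. Nodes of one class have equally many neighbors in each class, and hence equally many walks of each length. Two graphs are 1-WL equivalent exactly when they have partitions with this regularity whose sizes and neighbor counts agree.

For $j\ge2$, the test $j$-WL colors $j$-tuples, initially by their equalities and adjacencies. Each round appends the multiset, over nodes $w$, of the $j$ colors obtained by substituting $w$ in each position. Two graphs are $j$-WL equivalent exactly when Duplicator wins the bijective game with $j+1$ pebbles [4], [15].

A test *identifies* $G$ if every graph equivalent to $G$ is isomorphic to $G$. Let $\dim(G)$ be the least $j\ge1$ for which $j$-WL identifies $G$. By [1]–[3], this is the least order at which a GNN can separate $G$ from all other graphs of its size.

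### B. Example: A Cycle of Bits

A *bit* is a pair of adjacent nodes labeled $0$ and $1$. Arrange at least three bits in a cycle and join equal labels of consecutive bits. Suppose all other adjacencies ignore the labels. Now change one connection so that it joins opposite labels. Neighbor counts are unchanged, so message passing cannot notice. Yet the two graphs are not isomorphic (Lemma 6).

## III. Identification by Transference

### A. Random Geometric Graphs as Perturbed Grids

Fix $d\ge2$. The nodes of $G$ form a Poisson process of intensity $\lambda$ on $Q=[0,W]^d$. Two nodes are adjacent, written $x\sim y$, when $|x-y|\le1$. The expected number of nodes is $n=\lambda W^d$. The network receives only the graph.

Constants $c,C,C_0,W_0$ depend only on $d$, and $c,C$ may change between lines. Throughout, we assume
$$W\ge W_0,\qquad \lambda\ge C_0\log n .$$
"With high probability" refers to $n\to\infty$.

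Under these assumptions every cell of a fine grid of fixed mesh is occupied, so $G$ contains a slightly perturbed grid. Call a region *resolved* if the class of each node in it has diameter at most a small constant $\delta$. Random fluctuations in walk counts resolve one window. The perturbed grid then transfers this property to all of $Q$, with no loss in $\delta$.

### B. Linked Classes

Two distinct classes are *linked* if some, but not all, of the possible edges between them are present. A *component* is a maximal family of classes connected by links.

Once $Q$ is resolved, each class is a clique, so any ambiguity about $G$ lies within the components. Linked classes must be almost exactly at unit distance. The obstructions we construct are therefore tiny perturbations of a few lattice sites. We estimate their probability in one window and use independence across windows.

## IV. Identifiability of Random Geometric Graphs

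We first show that message passing confuses only nodes that almost coincide.

**Theorem 1.** *There is an event $\mathcal A$ of probability $1-O(\lambda^{-1/2})$ on which every class has diameter at most $\min\{\delta,C\log n/\lambda\}$. If $M$ counts the nodes that share their color with another node, then $\mathbb E[M\mathbf 1_{\mathcal A}]\le Cn\lambda^{1-d}$.*

*Proof.* See Appendix A. ∎

Thus almost every node receives its own color. The few exceptions decide whether the graph is identified.

**Theorem 2.** *For $d\ge2$,*
$$1-\exp\left(-c\,n\lambda^{-(3d+7)}\right)\le\mathbb P\big(\dim(G)>1\big)\le C\,n\lambda^{-(3d+7)}+C\lambda^{-1/2}.$$
*In particular, the threshold for identification by message passing is $\lambda=n^{1/(3d+7)}$.*

*Proof.* See Appendix B. ∎

Below this threshold the answer depends on the dimension. In the plane, linked classes carry compatible linear orders, and one additional WL order suffices.

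**Theorem 3.** *If $d=2$, then $\dim(G)\le2$ on the event $\mathcal A$.*

*Proof.* See Appendix C. ∎

A third dimension leaves room for parity constraints.

**Theorem 4.** *If $d\ge3$ and $\lambda\ge\log^3n$, then with high probability*
$$c\,\frac{\log n}{\log\lambda}\le\dim(G)\le C\,\frac{\log n}{\log\lambda}.$$
*The lower bound needs only $\lambda\ge C_0\log n$. Moreover, for every $1\le j\le c\log n/\log\lambda$, moving ten nodes by $O(1/\lambda)$ produces a geometric graph that is $j$-WL equivalent to $G$ but not isomorphic to it.*

*Proof.* See Appendix D. ∎

At polylogarithmic degree in three dimensions, identification therefore needs order at least $c\log n/\log\log n$, whatever the depth and width.

## V. Conclusions

The guarantee that message passing identifies a typical graph extends to RGGs only above a polynomial degree. In sparser graphs, order two suffices in the plane, while no fixed order suffices at subpolynomial degree in higher dimensions. We have not treated degrees below $C_0\log n$, and the matching upper bound for $d\ge3$ is proved only from $\log^3n$ onward.

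## VI. Appendix

We use the Mecke formula [8] throughout. The expected number of ordered $m$-tuples of distinct nodes with a given property is $\lambda^m$ times the integral, over $Q^m$, of the probability of that property after the $m$ points are added to the process.

### A. Proof of Theorem 1

Put $\rho=1/(2\sqrt d)$. For $|a-x|=1$, consider the cap $\{p:|p-x|=1,\ |p-a|\le\rho/2\}$. All these caps are congruent, and none lies in a hyperplane. Hence there are $\kappa=\kappa(d)\in(0,\rho]$ and points $p_0,\dots,p_d$ on the cap such that every hyperplane is at distance at least $\kappa$ from some $p_i$.

Fix $\delta<\kappa/2$, small enough for the geometric estimates in Appendices B and C, and put $\gamma=\kappa\delta/100$. Let $\mathcal G$ be the event that every point of $Q$ is within $\gamma$ of a node. A union bound over the cells of a grid gives $\mathbb P(\mathcal G^c)\le CW^de^{-c\lambda}\le1/n$.

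**Lemma 1.** *Let $x\neq y$ have the same color, and let the node $z$ be within distance $1$ of exactly one of them. Then the distance from $z$ to their bisecting hyperplane is at most the diameter of the class of $z$.*

*Proof.* Suppose $|z-x|\le1<|z-y|$. The two unit balls contain equally many nodes of the class of $z$. So that class contains $z'$ with $|z'-y|\le1<|z'-x|$. The bisector separates $z$ from $z'$. ∎

For $0<t\le1$, define the *patches* of $(x,a,t)$ to be the $2(d+1)$ sets
$$B(p_i,\kappa/2)\cap\{q:1-\kappa t/4\le|q-x|\le1\},\qquad B(p_i,\kappa/2)\cap\{q:1<|q-x|\le1+\kappa t/4\}.$$
Each lies in $B(a,\rho)$, has volume at least $ct$, and contains a ball of radius $\kappa t/16$.

**Lemma 2.** *Suppose $B(a,\rho)\subset Q$ is resolved and $x$ is a node with $|x-a|=1$. If $x$ shares its color with a node $y$ at distance at least $t$, then some patch of $(x,a,t)$ is empty. In particular, on $\mathcal G$ the class of $x$ has diameter at most $\delta$.*

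*Proof.* Let $f$ be the signed distance to the bisector, so that
$$|q-y|^2=|q-x|^2+2|x-y|f(q).$$
Choose $i$ with $|f(p_i)|\ge\kappa$. Then $|f|\ge\kappa/2$ on $B(p_i,\kappa/2)$.

If $f(p_i)>0$, every point of the inner patch satisfies $|q-y|^2\ge1-\kappa t/2+\kappa t>1$. If $f(p_i)<0$, every point of the outer patch satisfies $|q-y|^2\le(1+\kappa t/4)^2-\kappa t<1$. A node in that patch would contradict Lemma 1, since $\kappa/2>\delta$.

On $\mathcal G$, no patch with $t=\delta/2$ is empty, which gives the last claim. ∎

We next resolve one window. Let $o$ be the center of $Q$.

**Lemma 3.** *The probability that $\mathcal G$ holds and $B(o,1)$ is not resolved is $O(\lambda^{-1/2})$.*

*Proof.* Add points $x\in B(o,1)$ and $y\in Q$ with $D=|x-y|>\delta/2$. Let $V_t(x)$ be the nodes within $t$ hops of $x$. Let $U_t(x)$ be the union of the unit balls centered in $V_{t-1}(x)$, with $U_0(x)=\emptyset$. Let $w_t(x)$ count the walks of length $t$ from $x$.

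Reveal the process in $U_1(y),U_1(x),U_2(y),U_2(x),\dots$, in that order. Each set is determined by the nodes already found. When the turn of $U_t(x)$ comes, $w_t(y)$ is known and the process is still Poisson on
$$R_t=\big(Q\cap U_t(x)\big)\setminus\big(U_{t-1}(x)\cup U_t(y)\big).$$
A node in $R_t$ is exactly $t$ hops from $x$, so it can only be the last node of a walk of length $t$. Therefore $w_t(x)=w+\sum_p g(p)$, where the sum runs over nodes in $R_t$, and both $w$ and the function $g\ge1$ are known.

Generate these nodes as the first $N$ terms of an independent uniform sequence, with $N$ Poisson. Given the sequence, at most one value of $N$ gives $w_t(x)=w_t(y)$. The conditional probability of equality is thus at most $C(\lambda|R_t|)^{-1/2}$.

Put $T=\lfloor\min\{D/(8\gamma),W/4\}\rfloor$, so that $T\ge\max\{5,cD\}$. We claim that $|R_t|\ge c$ on $\mathcal G$ for $t\le T$.

Let $e=(x-y)/D$ and $m_t=\max_{v\in V_t(x)}v\cdot e$. There is a node within $\gamma$ of $v+(1-\gamma)e$, so $m_t\ge m_{t-1}+1-2\gamma$. Hence $p\cdot e\le m_{t-1}+2\gamma$ on $U_{t-1}(x)$. On $U_t(y)$,
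$$p\cdot e\le x\cdot e-D+t\le m_{t-1}+1-D+2\gamma t\le m_{t-1}+1-\delta/4 .$$
So $R_t$ contains a cap of height $\delta/4$ of the unit ball around the node attaining $m_{t-1}$. This ball lies in $Q$ because $t\le W/4$. The claim follows.

By successive conditioning, the probability that $\mathcal G$ holds and $x,y$ share a color is at most $(C/\sqrt\lambda)^T$. The expected number of such pairs is at most
$$C\lambda^2\sum_{i\ge1}i^d\,(C/\sqrt\lambda)^{\max\{5,ci\}}=O(\lambda^{-1/2}).\qquad∎$$

**Lemma 4.** *On $\mathcal G$, if $B(o,1)$ is resolved, then $Q$ is resolved.*

*Proof.* Write $Q_t=[t,W-t]^d$. Suppose $a\in Q_2$ and $B(a,1)$ is resolved. Applying Lemma 2 with centers in $B(a,\rho)$ resolves the shell $\{1-\rho\le|x-a|\le1+\rho\}$. This shell contains $B(a',\rho)$ whenever $|a'-a|=1$. Every point of $B(a,2)$ is at distance $1$ from such an $a'$, so a second application resolves $B(a,2)$. Moving $a$ in steps of length at most one resolves $Q_2$.

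For $x\in Q$, let $a(x)=x+2\rho(\pm1,\dots,\pm1)$, with the signs pointing toward $o$. Then $|a(x)-x|=1$. If $0\le t\le2$ and $x\in Q_{\max\{t-\rho,0\}}$, then $B(a(x),\rho)\subset Q_t$. Finitely many further applications of Lemma 2 resolve $Q$. ∎

Thus $Q$ is resolved with probability $1-O(\lambda^{-1/2})$. Let $\mathcal E(x,t)$ be the event that some patch of $(x,a(x),t)$ is empty. Even after further nodes are added,
$$\mathbb P(\mathcal E(x,t))\le Ce^{-c\lambda t}.\tag{1}$$
When $Q$ is resolved, $\mathcal E(x,t)$ holds whenever $x$ shares its color with a node at distance at least $t$.

If $C\log n/\lambda<\delta$, a union bound over nodes using (1) gives the diameter bound $C\log n/\lambda$, with failure probability at most $1/n$. This defines $\mathcal A$. Finally,
$$\mathbb E[M\mathbf 1_{\mathcal A}]\le C\lambda^2\int_Q\int_Q e^{-c\lambda|x-y|}\,dy\,dx\le Cn\lambda^{1-d}.\qquad∎$$

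### B. Proof of Theorem 2

The adjacency matrix between linked classes $X,Y$ has constant row sums and constant column sums. Its rows are not all equal, since otherwise the matrix would be constant. The same holds for its columns. Counting edges gives $i|X|=i'|Y|$ with $0<i<|Y|$, so $\gcd(|X|,|Y|)>1$.

**Lemma 5.** *If linked classes $X,Y$ have diameter at most $s$, then $\big||x-z|^2-1\big|\le8s^2$ for all $x\in X$ and $z\in Y$.*

*Proof.* Put $q(x,z)=|x-z|^2-1$. Then
$$q(x,z)-q(y,z)-q(x,z')+q(y,z')=-2(x-y)\cdot(z-z').\tag{2}$$
If rows $x$ and $y$ differ, their equal sums force $q(x,\cdot)-q(y,\cdot)$ to take both signs. By (2), its absolute value is at most $2s^2$. If the rows agree, comparison with a different row gives $4s^2$.

The same holds for columns, so $q$ has oscillation at most $8s^2$. It takes a positive value and a nonpositive value, which proves the claim. ∎

The next counting argument follows Roberson [16].

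**Lemma 6.** *Let $G$ and $H$ be partitioned into corresponding cliques, called groups. Suppose that:*

1. *The nodes of each group are labeled bijectively by the solutions of a linear system over $\mathbb F_2$.*
2. *Certain pairs of groups, the edges of a graph $L$, are joined according to a linear equation between labels. Every other pair is completely joined in both graphs, or has no edges in either.*
3. *The equations have the same left sides in $G$ and $H$, and all right sides are zero in $G$.*
4. *No choice of one node per group satisfies all equations of $H$.*

*Then $G$ and $H$ are not isomorphic.*

*Proof.* Count the maps from $V(L)$ to nodes that send each edge to an adjacent or equal pair. This count is an isomorphism invariant.

Sort the maps by the group assigned to each vertex of $L$. For a given assignment, either both counts vanish, or they count solutions of two linear systems with the same left side. The system for $G$ is homogeneous, so it has at least as many solutions. For the assignment of each group to itself, $G$ has a solution and $H$ has none. ∎

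**Upper bound.** We show that, on $\mathcal A$, the following occur with total probability at most $Cn\lambda^{-(3d+7)}$:

- (i) four classes connected by links;
- (ii) a component of two or three classes with at least eight nodes;
- (iii) three pairwise linked classes of size two.

Let the largest diameter of the classes involved lie in $(s/2,s]$, where $s=2^{-i}\delta$. We select a bounded number of nodes, including one from each class. Some selected node $x$ shares its color with a node at distance at least $s/4$. By (1), this contributes a factor $Ce^{-c\lambda s}$. For $b>0$,
$$\sum_s\lambda^as^be^{-c\lambda s}\le C\lambda^{a-b}.\tag{3}$$
We may therefore evaluate the volume factors below at $s=1/\lambda$.

For (i) and (ii), start with two nodes of one class whose neighborhoods differ in a second, linked class. They contribute $Cn\lambda s^d$, that is, $Cn\lambda^{1-d}$. Continue with steps of two kinds.

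- *Enter a new class.* Select a node adjacent to exactly one of two selected nodes $x,y$ of a linked class. By Lemmas 1 and 5, it lies within $s$ of their bisector and within $Cs^2$ of the unit sphere about $x$. The factor is $C\lambda s^3$, that is, $C\lambda^{-2}$.
- *Add a node to an entered class.* Once two classes have been entered, the node lies within $s$ of one selected node and within $Cs^2$ of the unit sphere about another. The factor is $C\lambda s^{d+1}$, that is, $C\lambda^{-d}$.

Enter the classes along a spanning tree, selecting at least two nodes in each. If the selected nodes of a class all have the same neighbors in the next class, first add one that does not. There are boundedly many selection patterns.

In (i), the exponent of $1/\lambda$ is at least $(d-1)+3(d+2)=4d+5$. In (ii), select eight nodes in total. The exponent is $6d+1$ for two classes and $5d+3$ for three. All three exponents are at least $3d+7$ when $d\ge2$.

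For (iii), first select one node from each class. By Lemma 5, the second lies in a shell of volume $Cs^2$. The third lies in the intersection of two transversal shells, of volume $Cs^4$. Each of the three partners lies in a ball of radius $s$ and in two transversal shells, a set of volume $Cs^{d+2}$. The total is $Cn\lambda^5s^{3d+12}$, and (3) gives $Cn\lambda^{-(3d+7)}$.

Suppose none of (i)–(iii) occurs. By the gcd condition, a component with several classes has sizes $(2,2)$, $(2,4)$, $(3,3)$ or $(2,2,2)$. Its links form, respectively, a matching, two disjoint stars, a matching or its complement, or a path of two matchings. Neighbor counts determine each of these up to a class-preserving isomorphism. They also determine the cliques and the unlinked pairs. Hence 1-WL identifies $G$.

**Lower bound.** Put $s=1/\lambda$ and fix a small constant $\eta$. In a cubic window of side $10$, consider base nodes $x_1,x_2,x_3$ if $d\ge3$, or $x_1,x_2$ if $d=2$. Require $x_1$ to lie in the central unit cube, and
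$$\big||x_i-x_j|^2-(1-2s^2)\big|\le\eta s^2\qquad(i\ne j).$$
Let $\Pi$ be the orthogonal projection onto the span of their differences. Choose a unit vector $\nu$ with $\Pi\nu=0$, and put
$$E=\{u:|\Pi u|\le\eta s^2,\ |u-\Pi u|\le\eta s\}.$$
For $d\ge3$, add one node in each set $x_i+2s\nu+E$. For $d=2$, add two nodes in each such set and one more in each $x_i+E$.

Label the nodes in the sets $x_i+E$ by $0$ and the others by $1$. For nodes at different base points, the squared distance is $1-2s^2+O(\eta s^2)$ if the labels agree, and $1+2s^2+O(\eta s^2)$ otherwise. We obtain a cycle of three bits for $d\ge3$, and of four bits for $d=2$.

The expected number of such tuples has order $\lambda^6s^{6+3(d+2)}$ in the first case and $\lambda^8s^{2+18}$ in the second. Both equal $\lambda^{-3d-6}$.

Let $Z$ count the tuples for which no other node lies within $3s$ of a unit sphere about a base node. These shells have volume $O(1/\lambda)$, so $\mathbb EZ\ge c\lambda^{-3d-6}$.

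To bound $\mathbb EZ^2$, drop the emptiness condition and fix the first tuple. A disjoint second tuple contributes a factor $O(1)$. If the tuples overlap, order the new nodes so that each lies within $Cs$ of the unit sphere about an earlier node. Each then contributes $C\lambda s=O(1)$. Hence $\mathbb EZ^2\le C\lambda^{-3d-6}$, and
$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c\lambda^{-3d-6}.$$

There are at least $cn/\lambda$ disjoint windows, and they are independent. If $Z>0$ in one of them, the change in Section II-B gives a 1-WL equivalent graph. Lemma 6, with all outside nodes as singleton groups, shows that it is not isomorphic to $G$. ∎

### C. Proof of Theorem 3

Call a binary relation *definable* if it is a union of stable 2-WL colors. Call the node sets defined by the diagonal colors *fibers*. Stability of the coloring gives the following standard facts.

- Definable relations are closed under Boolean operations, converse and composition.
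- Between two fibers, a definable relation has constant row sums and constant column sums.
- If $H$ is 2-WL equivalent to $G$, the correspondence $R\mapsto R'$ of definable relations preserves these operations, cardinalities, equality and adjacency.

Fibers refine classes, so on $\mathcal A$ they are cliques of diameter at most $\delta$. Linked fibers are defined as linked classes were.

**Lemma 7.** *The fibers can be linearly ordered so that each linked pair $X,Y$ satisfies the following, possibly after reversing $Y$. For $x,y\in X$ and $z,z'\in Y$,*
$$x\sim z,\quad y\sim z',\quad x\not\sim z',\quad y\not\sim z\quad\Longrightarrow\quad(x<y\iff z<z').\tag{4}$$

*Proof.* All distances between $X$ and $Y$ are $1+O(\delta)$. Let $\ell_{XY}$ be the direction perpendicular to a fixed segment from $X$ to $Y$. If $x,y\in X$ have different neighborhoods in $Y$, their bisector meets the convex hull of $Y$. Since $d=2$, the vector $x-y$ is within angle $O(\delta)$ of $\pm\ell_{XY}$.

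Suppose $X$ is also linked to $Y_1$. Two equivalence relations with at least two classes each cannot together cover all pairs. So some pair in $X$ has different neighborhoods in both $Y$ and $Y_1$. Hence $\ell_{XY}$ and $\ell_{XY_1}$ agree up to sign and $O(\delta)$. Order $X$ by projection onto one of these directions, breaking ties arbitrarily. Order unlinked fibers arbitrarily.

Under the premise of (4), identity (2) gives $(x-y)\cdot(z-z')>0$. Both vectors are nearly parallel to $\ell_{XY}$, so they point the same way along it. The two ordering directions are also nearly parallel to $\ell_{XY}$, and (4) follows. ∎

A *level* of a fiber $X$ is a definable partition of $X$ into intervals, called blocks. The blocks of a level have equal size. The common refinement of two levels is a level whose first block is the shorter of their first blocks. It therefore equals one of the two. So the levels of $X$ form a chain from $\{X\}$ to the singletons. The *parent* of a level is the next coarser level.

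A definable bijection between the blocks of levels $S$ and $T$ is *admissible* if it carries the levels coarser than $S$ onto those coarser than $T$. Admissible bijections are closed under composition and inversion. They also induce admissible bijections between parents.

**Lemma 8.** *Adjacency between linked fibers $X,Y$ is a Boolean combination of admissible bijections, viewed as relations on $X\times Y$.*

*Proof.* We construct levels $X_i,Y_i$ and definable bijections $\sigma_i:X_i\to Y_i$, starting from the one-block levels.

Given $\sigma_i$, consider the adjacency matrix between a block $A$ and $B=\sigma_i(A)$. Its row and column sums are constant and do not depend on $A$. Stop if the matrix is constant. Otherwise, if the row sum exceeds $|B|/2$, complement the matrix and reverse $B$, which preserves (4). Write $N(x)\subset B$ for the resulting rows. Thus $0<|N(x)|\le|B|/2$.

*The first and last rows are disjoint.* Let $x$ be first in $A$. Suppose $z<z'$, with $z'\in N(x)$ and $z\notin N(x)$. Equal column sums give a row containing $z$ but not $z'$, contradicting (4). So the first row is an initial interval. Likewise the last row is a final interval, and the size bound makes them disjoint.

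*If $x<y<w$ and $N(x)$ meets $N(w)$, then $N(y)$ meets both.* Take $z\in N(x)\cap N(w)$ and suppose $N(y)\cap N(x)=\emptyset$. By (4), $z$ precedes every element of $N(y)$. Equal row sums give $z'\in N(y)\setminus N(w)$. Applying (4) to $y<w$ gives $z'<z$, a contradiction. The other case is symmetric.

The relation "$N(x)$ meets $N(y)$" is definable, so each row meets the same number of rows. Those meeting the first row form an initial interval and meet one another. They can therefore meet no others. Repeating this argument shows that the relation is an equivalence with interval classes. There are at least two classes in $A$. Taken over all $A$, they form a strictly finer level $X_{i+1}$.

The unions of the rows in these classes partition $B$. By (4), the unions are intervals and appear in the same order as the classes. This defines a level $Y_{i+1}$ and a definable bijection $\sigma_{i+1}$, monotone within each $A$. The matrix is constant outside the matched sub-blocks.

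The construction terminates. Adjacency of $x$ and $z$ then depends only on the largest $i$ for which $\sigma_i$ matches their blocks.

Finally, any level coarser than $X_i$ lies between some $X_j$ and $X_{j+1}$. Monotonicity of $\sigma_{j+1}$ within blocks sends it to a definable partition into intervals. The same holds in reverse, so $\sigma_i$ is admissible. ∎

Let $H$ be 2-WL equivalent to $G$. Each level $S$ and admissible bijection $\sigma$ has a counterpart $S',\sigma'$ in $H$, obeying the same relational identities. We construct bijections $\psi_S:S\to S'$ that respect containment in parent blocks and satisfy
$$\psi_T\,\sigma=\sigma'\,\psi_S\qquad\text{for every admissible }\sigma:S\to T.\tag{5}$$
This lifting along nested partitions is in the spirit of [13]. We use induction on the number of blocks. One-block levels are immediate.

Take an untreated level $S$ with parent $P$. Let $\Gamma$ be its group of admissible self-bijections. The set of nodes whose block is fixed by an element of $\Gamma$ is definable, so it is empty or the whole fiber. Hence $\Gamma$ acts freely on $S$. For the same reason, every block of $P$ has the same stabilizer $K\le\Gamma$. Both statements also hold in $H$.

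Choose one block $b$ from each $\Gamma$-orbit in $P$. The sub-blocks of $b$ and those of $\psi_P(b)$ are free $K$-sets of equal size. Choose a $K$-equivariant bijection between them, and extend it by
$$\psi_S(\sigma a)=\sigma'\psi_S(a),\qquad\sigma\in\Gamma.$$
This is well defined because the stabilizer of $b$ is $K$. By (5) for $P$, it respects parent blocks, so it is a bijection.

For every other level $T$ admitting an admissible $\tau:S\to T$, set $\psi_T=\tau'\psi_S\tau^{-1}$. Equivariance under $\Gamma$ gives (5) among all these levels. The induction hypothesis for the parents gives compatibility with containment. This completes the induction.

On the singleton levels, we obtain a node bijection preserving all fibers and admissible relations. By Lemma 8, it is an isomorphism. ∎

### D. Proof of Theorem 4

**Upper bound.** On $\mathcal A$, all classes have diameter at most $s=C\log n/\lambda$. Consider a component with several classes and at least $m$ nodes. By Lemma 5, it contains $m$ nodes spanning a tree in which every joined pair satisfies $\big||x-z|^2-1\big|\le8s^2$.

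By Cayley's formula and $\lambda\ge\log^3n$, the expected number of such sets is at most
$$n\,\frac{m^{m-2}}{m!}\,(C\lambda s^2)^{m-1}\le n\,(C\lambda^{-1/3})^{m-1}.$$
This tends to zero for $m=\lceil C\log n/\log\lambda\rceil$ with $C$ large.

Suppose all such components have fewer than $m$ nodes, and let $H$ be $m$-WL equivalent to $G$. Class sizes, cliques and unlinked pairs agree in the two graphs. List a component as an $m$-tuple, with repetitions. Some tuple in $H$ has the same node colors, equalities and adjacencies. Since class sizes agree, it lists exactly the corresponding classes. These isomorphisms of components combine into an isomorphism of graphs.

**Lower bound.** Put $m=\lfloor c_1\log n/\log\lambda\rfloor$ for a small constant $c_1$. We may assume $m$ exceeds any fixed constant, since otherwise the claims are trivial for small $c$. Then $m\le\lambda\le\sqrt n$.

Let $F$ be a simple connected cubic bipartite expander with $m$ vertices on each side [17]. For some $c_2>0$, deleting at most $c_2m$ vertices leaves a component with more than $m$ vertices. Call it the *large* component. Properly color the edges of $F$ with $1,2,3$.

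*Step 1: Encoding $F$ near three grid sites.* Let $\nu_1,\nu_2,\nu_3$ be unit vectors at mutual angles $120^\circ$ in a plane perpendicular to the coordinate vector $e_1$. This is where $d\ge3$ is used. Set $h=\lambda^{-4}$ and $\varepsilon=\lambda^{-5}$.

Assign the point $p_u=(-1+ih)e_1$ to the $i$th left vertex $u$, and $p_v=(1-i'h)e_1$ to the $i'$th right vertex $v$. Given signs $\tau_v\in\{\pm1\}$ for all vertices, define these groups.

- A vertex $v$ receives the four points $p_v+\tau_v\varepsilon a$, for $a\in\{0,\nu_1,\nu_2,\nu_3\}$.
- An edge $uv$ of color $k$ receives the two points $b^\pm$ in $\operatorname{span}(e_1,\nu_k)$ at distance $1$ from both $p_u-\tau_u\varepsilon\nu_k/4$ and $p_v-\tau_v\varepsilon\nu_k/4$.

Put $w=(1-|p_u-p_v|^2/4)^{1/2}$, so that $\lambda^{-2}\le w\le2\lambda^{-3/2}$. Then $b^\pm=(p_u+p_v)/2\pm w\nu_k+O(\varepsilon)$. All $14m$ points lie within $1/(2\lambda)$ of the sites $-e_1,0,e_1$.

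For either endpoint $v$ of the edge, expanding the square gives
$$|b^\pm-p_v-\tau_v\varepsilon a|^2-1=\mp2\tau_v\varepsilon w\,(a\cdot\nu_k+1/4)+O(\varepsilon^2).\tag{6}$$
The factor $a\cdot\nu_k+1/4$ is $1/4$ for $a=0$, is $5/4$ for $a=\nu_k$, and is $-1/4$ otherwise.

Label $b^+$ by $0$ and $b^-$ by $1$. By (6), each point of a vertex group is adjacent to exactly one point of each incident edge group. It thus specifies a vector in $\mathbb F_2^3$. For $\tau_v=1$, the four vectors are $000,011,101,110$. For $\tau_v=-1$, they are the four vectors of odd parity.

If $v$ is not an endpoint of the edge, all squared distances between the two groups lie on one side of $1$, at least $h$ away from it. Groups near the same site are completely joined. Groups near $-e_1$ and $e_1$ have no edges between them. These adjacencies do not depend on the signs.

All margins in squared distance are at least $\lambda^{-7}/4$. The graph is therefore unchanged if each point moves within a ball of radius $\lambda^{-8}$, and these balls are disjoint.

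*Step 2: Occurrence in $G$.* Take all signs positive and translate the configuration to the center of a window of side $10$. Let $\Sigma$ be the set of points within $2/\lambda$ of a unit sphere about one of the three sites. It has volume $O(1/\lambda)$ and contains all $14m$ balls.

The probability of exactly one node in each ball and no other node in $\Sigma$ is at least
$$e^{-C}(c\lambda^{1-8d})^{14m}\ge\lambda^{-Cm}\ge n^{-1/4},$$
if $c_1$ is small. There are at least $c\sqrt n$ independent windows, so this happens in one of them with high probability. Every other node is then adjacent to all or none of each group. Treat those nodes as singleton groups.

Let $H_v$ be the graph obtained by changing only $\tau_v$ to $-1$. This moves four vertex points and six edge points by $O(1/\lambda)$. Choosing one node per group consistently in $H_v$ would assign bits to the edges of $F$ with odd sum at $v$ and even sum at every other vertex. This is impossible, since each edge is counted twice. By Lemma 6, $H_v$ is not isomorphic to $G$.

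*Step 3: Equivalence.* We use the strategy of [4]. Flipping the bits along a path from $v$ to $v'$, together with the matching coordinates in the vertex groups, gives an isomorphism $H_v\to H_{v'}$. It preserves groups and is the identity away from the path. Also, $H_v$ and $G$ agree as labeled graphs outside the group of $v$.

Fix $H=H_{v_0}$ and play the bijective game with $j+1\le c_2m/2$ pebbles. A pebble *blocks* the vertex of $F$ whose group it occupies, or both endpoints if it occupies an edge group. Duplicator maintains an isomorphism $f:H\to H_v$ that sends the pebbled nodes to their counterparts in $G$, with $v$ in the large component of unblocked vertices.

After Spoiler lifts a pebble, Duplicator treats each group $K$ separately. She chooses $v_K$ in the large component that would remain if $K$ were also pebbled. Both $v$ and $v_K$ lie in the present large component, so an unblocked path joins them. Composing $f$ with the flips along this path gives $f_K:H\to H_{v_K}$, which agrees with $f$ on all pebbled nodes.

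She plays the bijection that equals $f_K$ on each $K$. Wherever Spoiler places the pebble, the corresponding $f_K$ restores the invariant. Thus $G$ and $H$ are $j$-WL equivalent for all $j\le c\log n/\log\lambda$, which completes the proof. ∎
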